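# A deterministic subcubic algorithm for approximating the maximal inscribed ellipsoid for a polytope

Claude

*Autonomous unpublished manuscript*

Let a polytope be given by $m$ inequalities and lie between the balls of radii $1$ and $R$ about the origin. Using fast matrix multiplication, we find an inscribed ellipsoid with at least $1-\varepsilon$ times the maximum volume deterministically in $m^{5/2+o(1)}\ln(2R/\varepsilon)$ operations on real numbers. With ordinary matrix multiplication the exponent is $3+o(1)$.

*Key words:* Maximal inscribed ellipsoid, path-following method, low-rank updating, computational complexity.

## 1. Introduction

Consider a polytope

$$Q=\{x\in\mathbb R^n\mid c_i^Tx\le1,\ i=1,\dots,m\},\qquad B_1\subseteq Q\subseteq B_R, \tag{1.1}$$

where $B_r$ is the Euclidean ball of radius $r$ about the origin and $R$ is known. We are concerned with the following problem.

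**Problem I.** Given $Q$ and $\gamma=1-\varepsilon\in(0,1)$, find a $\gamma$-maximal ellipsoid, that is, an ellipsoid in $Q$ with at least $\gamma$ times the largest possible volume.

Such ellipsoids are used to round convex bodies [11], and one is needed at every step of the method of inscribed ellipsoids [21].

Khachiyan and Todd [14] solved Problem I in $O(m^{3.5}\ln(mR/\varepsilon)\ln(n\ln R/\varepsilon))$ operations. They asked whether Karmarkar's partial updating [12] could save a further factor $\sqrt m$. Nemirovski [17] and Anstreicher [1] removed the second logarithm. To our knowledge, their bound $O(m^{3.5}\ln(mR/\varepsilon))$ is the best published worst-case bound in terms of $m$; see [20] for a recent account. For centrally symmetric polytopes there are cheaper iterations, but their number is polynomial in $1/\varepsilon$ [3, 13] or depends on the instance [16].

Fix $\omega\in(2,3]$ such that matrices of order $N$ can be multiplied, and hence inverted, in $O(N^\omega)$ operations. One can take $\omega<2.38$ [6], and by the preprint [19] any $\omega>9/4$. The methods of [1, 14, 17] form and solve about $\sqrt m$ dense systems per digit of accuracy, so fast multiplication alone can bring their exponent down only to $\omega+\frac12$.

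We show that Problem I can be solved deterministically in

$$m^{\max\{\omega,\,5/2\}}\;e^{O(\sqrt{\ln m})}\;\ln(2R/\varepsilon) \tag{1.2}$$

operations. For $\omega\le5/2$ the exponent is $5/2+o(1)$. For $\omega=3$ we obtain, up to $m^{o(1)}$, the saving asked for in [14]. We count exact arithmetical operations and comparisons on real numbers, together with the square roots in one Cholesky factorization.

For linear programming, partial updating is well understood [2, 4, 12]. Few variables change appreciably in a short stretch of the central path, so the Newton matrix needs only low-rank corrections, which can be batched. We use this idea, which has also been carried over to semidefinite programming [9]. Here it meets two obstacles. The Newton matrix contains a Hadamard square, so that changing one variable alters it by a matrix of rank up to $n$; compare [10]. Moreover, evaluating the gradient already takes a matrix multiplication.

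We remove the first obstacle by showing that, outside a few rows and columns, the change in the Hadamard square is negligible relative to the whole Newton matrix. We remove the second by following the path recursively. Each level estimates only differences of gradients and corrects the errors of the level below.

Section 2 introduces a centering problem and the norm in which errors are measured. Section 3 gives the updating procedure, and Section 4 the recursion. Section 5 relates centering to the subproblems of [14]. The bound (1.2) is proved in Section 6, and Section 7 lists some questions.

## 2. A centering problem

Let $C$ be the matrix with rows $c_i^T$. It has rank $n<m$. For $x,w\in\mathbb R^m$ with $w>0$, put

$$M(x)=\sum_i x_ic_ic_i^T,\qquad G(w)=CM(w)^{-1}C^T .$$

Sections 2–4 deal with the function

$$F(w)=-\kappa\ln\det M(w)+q(w)-\sum_i\ln w_i, \tag{2.1}$$

where $\kappa\ge1$ and $q$ is a convex quadratic with a given Hessian $K$. Writing $\circ$ for the Hadamard product, we have

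$$\nabla F(w)=-\kappa\operatorname{diag}G(w)+\nabla q(w)-1/w,$$
$$H(w):=\nabla^2F(w)=\kappa\,G(w)\circ G(w)+K+\operatorname{Diag}(w)^{-2}.$$

We write $X\approx_aY$ if $e^{-a}Y\preceq X\preceq e^aY$, and use the same notation coordinatewise for vectors. By Schur's product theorem, $\bar w\approx_aw$ implies $H(\bar w)\approx_{2a}H(w)$. The norm defined by $H(w)$ is $\|\cdot\|_w$, and its dual is $\|\cdot\|_w^*$.

Let $\psi(\lambda)=\lambda-1-\ln\lambda$, and let $\lambda_j$ be the eigenvalues of $M(w)^{-1}M(u)$. The Bregman distance of $F$ and its symmetrization are

$$D(u,w)=\kappa\sum_j\psi(\lambda_j)+\tfrac12(u-w)^TK(u-w)+\sum_i\psi(u_i/w_i), \tag{2.2}$$

$$J(u,w)=D(u,w)+D(w,u)=\langle\nabla F(u)-\nabla F(w),u-w\rangle .$$

Since $\psi(\lambda)+\psi(1/\lambda)=(\lambda-1)^2/\lambda\ge\ln^2\lambda$, we have

$$J(u,w)\ge\kappa\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}+\sum_i\frac{(u_i-w_i)^2}{u_iw_i}. \tag{2.3}$$

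The function $F$ is self-concordant, and we use three standard consequences [18, Section 4.1]. If $r=\|u-w\|_w$, then $D(u,w)\ge r-\ln(1+r)$. If $r\le\frac12$, then $u>0$ and

$$D(u,w)\le r^2,\qquad\|\nabla F(u)-\nabla F(w)-H(w)(u-w)\|_w^*\le2r^2. \tag{2.4}$$

For $g>0$ we measure gradients in the norm

$$|e|_{w,g}=\sup_{u>0}\frac{|\langle e,u-w\rangle|}{g+D(u,w)} .$$

The algorithm never evaluates this norm. It has the following properties:

$$|e|_{w,g}\le|e|_{w,g'}\le(g/g')\,|e|_{w,g}\quad\text{for }g'\le g, \tag{2.5}$$

$$|e|_{w,g}\le\max\{4,g^{-1/2}\}\,\|e\|_w^*, \tag{2.6}$$

$$\|e\|_w^*\le2\sqrt g\,|e|_{w,g}\quad\text{for }g\le\tfrac14, \tag{2.7}$$

$$|e|_{w,m}\le2\max_i|w_ie_i|. \tag{2.8}$$

Indeed, (2.6) follows from $r-\ln(1+r)\ge\frac14\min\{r,r^2\}$. For (2.7) take $r=\sqrt g$ in (2.4), and for (2.8) use $|\lambda-1|\le2(1+\psi(\lambda))$.

Call $w$ *admissible* for $F$ if $|\nabla F(w)|_{w,m}\le\frac18$, and *centered* if $\|\nabla F(w)\|_w^*\le10^{-3}$. A *centering* is the computation of a centered point from an admissible one.

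The first lemma resembles the engulfing property of sections of convex functions [8].

**Lemma 2.1.** *If $|\nabla F(v)-\nabla F(w)|_{w,g}\le\frac12$, then $J(v,w)\le g$, and $\frac14|e|_{v,g}\le|e|_{w,g}\le5|e|_{v,g}$ for all $e$.*

**Proof.** Put $p=\nabla F(v)-\nabla F(w)$. Then $J(v,w)=\langle p,v-w\rangle\le\frac12(g+J(v,w))$, which is the first claim. The identity

$$D(u,v)=D(u,w)+D(w,v)-\langle p,u-w\rangle \tag{2.9}$$

now gives

$$\tfrac12(g+D(u,w))\le g+D(u,v)\le\tfrac52(g+D(u,w)).$$

The comparison of norms follows on applying $e$ to $u-v=(u-w)-(v-w)$ and to $u-w=(u-v)-(w-v)$. □

The next lemma splits a problem of size $g$ into $T$ problems of average size $O(g/T^2)$. It is a form of the square-root law of path-following, compare [7], that tolerates errors.

**Lemma 2.2.** *Let $T\ge16$ be an integer and let $|y|_{w,g}\le\frac18$. There are numbers $g_0,\dots,g_{T-1}\ge g/T^2$ with $\sum_kg_k\le129g/T$ such that, for every $v>0$,*

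$$\Big|\nabla F(v)-\nabla F(w)+\frac kTy\Big|_{w,g}\le\frac1{8T^2}\quad\Longrightarrow\quad\Big|\frac yT\Big|_{v,g_k}\le\frac1{16}.$$

**Proof.** The convex function $D^*(p)=\sup_u[\langle p,u-w\rangle-D(u,w)]$ takes values in $[0,g]$ on the unit ball of $|\cdot|_{w,g}$. It is therefore $2g$-Lipschitz on the ball of radius $\frac12$, and $\chi(t)=D^*(-ty)$ is $(g/4)$-Lipschitz on $[-1,2]$. With $s=16/T$, set

$$g_k=\chi(k/T+s)+\chi(k/T-s)-2\chi(k/T)+g/T^2 .$$

The second differences are nonnegative. Their sum telescopes to 32 first differences, each at most $4g/T$ in absolute value. This gives the bounds on the $g_k$.

Let $v$ satisfy the hypothesis, and put $p=\nabla F(v)-\nabla F(w)$. Then $D^*(p)=D(w,v)$, and by (2.9),

$$\sup_u[\pm s\langle y,u-v\rangle-D(u,v)]=D^*(p\pm sy)-D^*(p)\mp s\langle y,v-w\rangle .$$

Both suprema are nonnegative. Their sum is $D^*(p+sy)+D^*(p-sy)-2D^*(p)$, which is at most $g_k$ by the Lipschitz property. Hence $s|\langle y,u-v\rangle|\le g_k+D(u,v)$ for all $u$. □

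## 3. Updating the Hessian and the gradient

By repeating inequalities we may assume that $m$ exceeds a large absolute constant. Put

$$T=\lceil e^{\sqrt{\ln m}}\rceil,\qquad\delta=T^{-12},\qquad\eta=T^{-11},\qquad\zeta=T^{-8}.$$

For $0\le j\le T$, a *record of order $j$ at $w$* consists of a vector $\bar w\approx_{j\delta}w$, the matrix $G(\bar w)$, and a matrix $Z\approx_{jT^2\delta}H(\bar w)^{-1}$. In every record $Z\approx_\zeta H(w)^{-1}$. A record of order $0$ costs $O(m^\omega)$ operations. Recall also that a matrix product with dimensions $m,m,k$, in any order, costs $O(m^2k^{\omega-2})$ for $1\le k\le m$.

The next lemma deals with the Hadamard square. It is related to the slow variation of Hessians studied in [15], but it locates the variation in a computable set of coordinates.

**Lemma 3.1.** *Let $\bar u\approx_\eta u$, $\bar v\approx_\eta v$ and $J(u,v)\le g\le m$. Suppose that $\frac12\bar u\le\bar v\le2\bar u$ and that $\bar u,\bar v$ agree outside a set $S$. Given $G(\bar u)$, one can compute $G(\bar v)$ and a set $S'\supseteq S$ with $|S'|\le|S|+g/\eta^3+1$ such that*

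$$x^TH(\bar v)x\approx_{O(\eta)}x^TH(\bar u)x\quad\text{whenever $x$ vanishes on }S'.$$

*This takes $O(m^2(1+|S|)^{\omega-2}\ln m)$ operations.*

**Proof.** Write $G=G(\bar u)$ and $G'=G(\bar v)$, and let $\Delta$ be the diagonal matrix with entries $\bar v_i-\bar u_i$, $i\in S$. Woodbury's formula gives

$$G'=G-G_{\cdot S}\,\Delta(I+G_{SS}\Delta)^{-1}G_{S\cdot}\,.$$

For the analysis, choose coordinates in $\mathbb R^n$ with $M(\bar u)=I$. The matrix $X=M(\bar v)-I=C_S^T\Delta C_S$ has its spectrum in $[-\frac12,1]$. The ordered eigenvalues of $I+X$ agree with those of $M(u)^{-1}M(v)$ up to factors $e^{\pm2\eta}$. So by (2.3), at most $g/(\kappa\eta^2)$ eigenvalues of $X$ exceed $4\eta$ in absolute value.

If $\kappa>m/\eta^2$ there are none, and we put $\Theta=0$. Otherwise put $\Theta=\theta(X)$, where

$$\theta(t)=\frac{t^{2\nu}}{t^{2\nu}+(8\eta)^{2\nu}},\qquad 4^{-\nu}\le\eta^3/m^2,\qquad\nu=O(\ln m).$$

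We have $0\le\theta\le1$, with $\theta(t)\le4^{-\nu}$ for $|t|\le4\eta$ and $\theta(t)\ge\frac12$ for $|t|\ge8\eta$. In both cases, therefore,

$$\kappa\operatorname{tr}\Theta\le g/\eta^2+\eta,\qquad\pm\big((I+X)^{-1}-I\big)\preceq16\eta I+2\Theta. \tag{3.1}$$

The numbers $t_i=\bar u_ic_i^T\Theta c_i$ are nonnegative and sum to $\operatorname{tr}\Theta$. Hence $S'=S\cup\{i\mid\kappa t_i>\eta\}$ has the stated size. When $\Theta=\theta(X)$, the $t_i$ can be computed within the stated cost from

$$C\Theta C^T=G_{\cdot S}\,\Delta\,\theta_1(G_{SS}\Delta)\,G_{S\cdot},\qquad\theta_1(t)=\theta(t)/t .$$

Finally, $G'\circ G'-G\circ G=(G'-G)\circ(G'+G)$ and $G'+G\preceq3G\preceq3\operatorname{Diag}(\bar u)^{-1}$. Schur's theorem and (3.1) give

$$\pm(G'\circ G'-G\circ G)\preceq48\eta\,G\circ G+6\operatorname{Diag}(t_i/\bar u_i^2).$$

Multiply by $\kappa$, and note that $\kappa t_i\le\eta$ and $\bar v_i=\bar u_i$ outside $S'$. □

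**Lemma 3.2.** *Suppose we are given a record of order $j<T$ at $w$, and a point $v$ with $|\nabla F(v)-\nabla F(w)|_{w,g}\le\frac12$ for some $g\le m$. Without knowing $g$, one can compute a record of order $j+1$ at $v$ and a vector $\Gamma$ with*

$$|\Gamma-(\nabla F(v)-\nabla F(w))|_{w,g}\le\zeta$$

*in $T^{O(1)}m^2(1+g)^{\omega-2}$ operations.*

**Proof.** By Lemma 2.1, $J(v,w)\le g$. By (2.3), all ratios $v_i/w_i$ lie in $[1/(m+2),m+2]$, and

$$S=\{i\mid(v_i-w_i)^2>\delta^2v_iw_i\}$$

has at most $g/\delta^2$ elements. Outside $S$ we have $v_i\approx_\delta w_i$.

Let $2^r$ be the first power of two above $m+2$. Let $u^0,u^1,\dots$ be the $O(\ln m)$ points $(1-t)w+tv$ with

$$t=0,\ 2^{-r},\ 2^{-r+1},\ \dots,\ \tfrac12,\ \dots,\ 1-2^{-r+1},\ 1-2^{-r},\ 1.$$

Consecutive points differ by a factor at most $2$ in each coordinate. Also $J(u^l,u^{l+1})\le g$, by convexity of $F$ on the segment. Define $\bar u^l_i=\bar w_iu^l_i/w_i$ for $i\in S$, and $\bar u_i^l=\bar w_i$ otherwise. Then $\bar u^l\approx_{(j+1)\delta}u^l$. So Lemma 3.1 applies to each consecutive pair, and it yields all the matrices $G(\bar u^l)$.

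*The inverse.* Write $H=H(\bar u^l)$ and $H'=H(\bar u^{l+1})$, and let $S'$ be the set from Lemma 3.1. Suppose $Z\approx_aH^{-1}$ with $a\le\frac12$. The spectrum of $ZH'$ lies in $[\frac17,7]$. Hence for some $\nu=O(\ln m)$ the symmetric matrix

$$W=\tfrac17\sum_{i<\nu}(I-\tfrac17ZH')^iZ$$

satisfies $W\approx_\eta H'^{-1}$.

For $Y\succ0$ let $Y^\flat=Y-Y_{\cdot S'}(Y_{S'S'})^{-1}Y_{S'\cdot}$. This is the inverse of the principal submatrix of $Y^{-1}$ outside $S'$, padded with zeros. Lemma 3.1 thus gives $Z^\flat\approx_{a+O(\eta)}W^\flat$. Since $W-W^\flat\succeq0$,

$$Z':=Z^\flat+(W-W^\flat)\approx_{a+O(\eta)}H'^{-1}.$$

Only the columns $S'$ of $W$ enter $Z'$, and they cost $O(m^2(1+|S'|)^{\omega-2}\ln m)$ operations. Over the whole segment $a$ grows by $O(\eta\ln m)\le T^2\delta$. This gives the new record.

*The gradient.* From $M(u)^{-1}-M(u')^{-1}=M(u)^{-1}M(u'-u)M(u')^{-1}$ we get the exact formula

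$$\operatorname{diag}G(u)-\operatorname{diag}G(u')=(G(u)\circ G(u'))(u'-u).$$

Accordingly we take

$$\Gamma=K(v-w)+\frac1w-\frac1v+\kappa\sum_l\big(G(\bar u^l)\circ G(\bar u^{l+1})\big)(u^{l+1}-u^l).$$

Put $N=M(u^{l+1}-u^l)$. The error $e$ of the $l$th term satisfies $\langle e,x\rangle=\kappa\operatorname{tr}(\Xi M(x))$, where $\Xi$ is the symmetric part of

$$M(\bar u^l)^{-1}NM(\bar u^{l+1})^{-1}-M(u^l)^{-1}NM(u^{l+1})^{-1}.$$

In coordinates with $M(u^l)=I$ we have $\|N\|\le1$, and $\kappa\|N\|_F^2\le2g$ by (2.3). Therefore

$$\|\Xi\|=O(\eta),\qquad\kappa\|\Xi\|_F^2=O(\eta^2g). \tag{3.2}$$

Let $z\in\{w,v\}$ be an endpoint nearest to $u^l$. Since $M(z)\preceq2M(u^l)$, the bounds (3.2) also hold in coordinates with $M(z)=I$.

For symmetric $X$ with $\|X\|\le\frac12$ and any $Y\succ0$,

$$\operatorname{tr}X(Y-I)-[\operatorname{tr}(Y-I)-\ln\det Y]\le-\operatorname{tr}X-\ln\det(I-X)\le\|X\|_F^2,$$

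because the left side is largest at $Y=(I-X)^{-1}$. Take $Y=M(u)$ and $X=\pm\Xi/(C_1\eta)$, with a large constant $C_1$. By (2.2) and (3.2) we obtain $|e|_{z,g}\le C_1\eta$. Lemma 2.1 then gives $|e|_{w,g}=O(\eta)$, and the total error is $O(\eta\ln m)\le\zeta$. □

## 4. The complexity of centering

The following algorithm $\mathrm{Move}(w,y)$ is supplied with a record at $w$. It seeks a point $v$ with $\nabla F(v)$ close to $\nabla F(w)-y$.

*Step 0.* If $y^TZy\le\zeta^2$, return $w-Zy$.

*Step 1.* Set $w^0:=w$. For $k=0,\dots,T-1$, apply Lemma 3.2 to the record at $w$ and the point $w^k$. This gives a record at $w^k$ and a vector $\Gamma_k$. Set

$$w^{k+1}:=\mathrm{Move}\Big(w^k,\ \Gamma_k+\frac{k+1}Ty\Big).$$

*Step 2.* Return $w^T$.

**Lemma 4.1.** *Let $|y|_{w,g}\le\frac18$ with $\zeta^2\le g\le m$. Started with a record of order $0$, Move returns a point $v>0$ with*

$$|\nabla F(v)-\nabla F(w)+y|_{w,g}\le T^{-4} \tag{4.1}$$

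*in $T^{O(1)}m^{\max\{\omega,5/2\}}$ operations.*

**Proof.** Call $g\in[\zeta^2,m]$ a *label* of a call if $|y|_{w,g}\le\frac18$. We prove the following by induction on the integer $h\le2\ln T$, for an absolute constant $C_0\ge1$.

> If a call has a label $g\le\zeta^2(T/129)^h$ and a record of order at most $T-h$, then it terminates, and the left side of (4.1) is at most $C_06^h\zeta$.

This suffices for (4.1). Indeed, for large $m$ we have $C_06^h\zeta\le T^{-4}$, and $\zeta^2(T/129)^h\ge m$ when $h=\lfloor2\ln T\rfloor$.

Suppose the call stops in Step 0. Since $Z\approx_\zeta H(w)^{-1}$, its error is $O(\zeta^2)$ in $\|\cdot\|_w^*$ by (2.4). By (2.6) it is at most $C_0\zeta$ in $|\cdot|_{w,g}$. A call with label $\zeta^2$ does stop in Step 0, because (2.7) gives $\|y\|_w^*\le\zeta/4$. This covers $h=0$.

Now suppose the call reaches Step 1. Put

$$\rho_k=\nabla F(w^k)-\nabla F(w)+\frac kTy,\qquad e_k=\Gamma_k-(\nabla F(w^k)-\nabla F(w)).$$

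Assume $|\rho_k|_{w,g}\le C_06^h\zeta$, which is true for $k=0$. Then Lemmas 2.1, 2.2 and 3.2 apply to $w^k$, and $|e_k|_{w,g}\le\zeta$. The vector passed to the subcall is $y_k=y/T+\rho_k+e_k$. With $g_k$ from Lemma 2.2, inequality (2.5) and Lemma 2.1 give

$$|y_k|_{w^k,g_k}\le\tfrac1{16}+4T^2(T^{-4}+\zeta)\le\tfrac18 .$$

So the subcall has the label $\max\{g_k,\zeta^2\}$. This label is at most $g$ and at most $\zeta^2(T/129)^{h-1}$.

The error of the subcall is $\rho'=\nabla F(w^{k+1})-\nabla F(w^k)+y_k$. By induction, (2.5) and Lemma 2.1, we have $|\rho'|_{w,g}\le5C_06^{h-1}\zeta$. From the definitions,

$$\rho_{k+1}=\rho'-e_k .$$

The previous error $\rho_k$ has cancelled, so $|\rho_{k+1}|_{w,g}\le C_06^h\zeta$. The bound for $\rho_T$ completes the induction.

It remains to count operations. A subcall that reaches Step 1 has label greater than $\zeta^2$, hence equal to $g_k$. By the Cauchy–Schwarz inequality, $\sum_k\sqrt{g_k}\le\sqrt{129g}$. The depth is at most $2\ln T$. So the square roots of the labels of all calls that reach Step 1 sum to $T^{O(1)}\sqrt m$.

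By Lemma 3.2, such a call with label $g\in[\zeta^2,m]$ costs, together with Step 0 of its subcalls,

$$T^{O(1)}m^2(1+g)^{\omega-2}\le T^{O(1)}m^2\sqrt g\,\max\{1,m^{\omega-5/2}\}.$$

Summing over the calls proves the lemma. □

**Theorem 1.** *For a function (2.1), a centered point can be computed deterministically from an admissible one in $m^{\max\{\omega,5/2\}}e^{O(\sqrt{\ln m})}$ operations. The bound does not depend on $\kappa$, $q$ or the $c_i$.*

**Proof.** Suppose $|\nabla F(w)|_{w,g}\le\frac18$, as holds initially with $g=m$. Compute $\nabla F(w)$ and a record of order $0$, and let $v=\mathrm{Move}(w,\nabla F(w))$. Lemmas 4.1 and 2.1 give $|\nabla F(v)|_{v,g}\le4T^{-4}$, so $|\nabla F(v)|_{v,g/2}\le\frac18$. After $O(\ln m)$ repetitions $g\le10^{-6}$, and the point is centered by (2.7). □

## 5. Reduction of Problem I to centering

Write $s_i(x)=1-c_i^Tx$ and $f(A)=-\ln\det A$. For $a\in Q$ and $A\succ0$, the ellipsoid

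$$E(a,A)=\{x\mid(x-a)^TA^{-1}(x-a)\le1\}$$

lies in $Q$ if and only if $c_i^TAc_i\le s_i(a)^2$ for all $i$. Let $\phi(a)$ be the least value of $f$ under these constraints. Let $a^*$ be the center of the maximal ellipsoid, and put $f^*=\phi(a^*)$. An inscribed ellipsoid with $f(A)\le f^*+2\varepsilon$ is $\gamma$-maximal. Note also that $\|c_i\|\le1$ by (1.1).

Following [14], we fix $b\in\operatorname{int}Q$ and impose the constraints

$$c_i^TAc_i\le s_i(a)s_i(b),\qquad i=1,\dots,m, \tag{5.1}$$

which are linear in $(A,a)$. Inequality (4.4) of [14] states that, for $a,b\in\operatorname{int}Q$, some $A\succ0$ satisfies (5.1) with $f(A)\le\frac12(\phi(a)+\phi(b))$. We add a proximal term to the objective:

$$\mathrm P(b,\beta):\qquad f(A)+\frac{\|a-b\|^2}{2\beta}\to\min\quad\text{subject to (5.1)}.$$

**Lemma 5.1.** *If $(A,a)$ satisfies (5.1), then $a\in Q$, $E(\frac12(a+b),A)\subseteq Q$, and*

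$$\|a-b\|^2\le8R^2(f(A)-f^*). \tag{5.2}$$

*If $\phi(b)\le f^*+\xi$, then $\|a^*-b\|^2\le4R^2\xi$, and the value of $\mathrm P(b,8R^2)$ is at most $f^*+\frac34\xi$.*

**Proof.** Clearly $a\in Q$. Put $z=\frac12(a-b)$, so that $\|z\|\le R$. Then $c_i^T(A+zz^T)c_i\le s_i(\frac12(a+b))^2$. Hence $E(\frac12(a+b),A+zz^T)\subseteq Q$; this is the shadow of [14, Section 5.2]. In particular $A\preceq R^2I$, and

$$f(A)-f^*\ge\ln(1+z^TA^{-1}z)\ge\|z\|^2/(2R^2).$$

For the last two claims, take $a=a^*$ and a feasible $A$ with $f(A)\le f^*+\xi/2$. □

Put $r_b(x)=\sum_ix_is_i(b)c_i$. Up to a constant, the barrier function for the dual of $\mathrm P(b,\beta)$ is

$$F_{b,\kappa,\beta}(w)=\kappa\Big[-\ln\det M(w)+\sum_iw_is_i(b)^2+\frac\beta2\|r_b(w)\|^2\Big]-\sum_i\ln w_i .$$

It has the form (2.1).

**Lemma 5.2.** *Let $w$ be centered for $F=F_{b,\kappa,\beta}$.*

(i) *We have $\sum_iw_is_i(b)^2+\beta\|r_b(w)\|^2\le3m$.*

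(ii) *In $O(m^\omega)$ operations one can find a pair $(A,a)$ that solves $\mathrm P(b,\beta)$ with absolute error at most $2m/\kappa$ and satisfies*

$$s_i(a)s_i(b)-c_i^TAc_i\ge\frac1{2\kappa w_i},\qquad\|a-b+\beta r_b(w)\|\le\sqrt{\beta/\kappa}.$$

(iii) *The point $w$ is admissible after $\kappa$ is increased by a factor at most $1.01$. If $\kappa=1$, the same holds for such an increase of $\beta$.*

**Proof.** (i) Let $L$ be $\kappa$ times the left side. Then $\langle\nabla F(w),w\rangle=L-\kappa n-m$, and $1\le\|w\|_w^2\le L+\kappa n+m$. Hence $L-\kappa n-m\le10^{-3}(L+\kappa n+m)$, so $L\le3\kappa m$.

(ii) Let $d=-H(w)^{-1}\nabla F(w)$, so that $\|d\|_w\le10^{-3}$. Set

$$A=M(w)^{-1}M(w-d)M(w)^{-1},\qquad a=b-\beta r_b(w+d).$$

Then $A\succ0$, and the $i$th Newton equation reads

$$s_i(a)s_i(b)-c_i^TAc_i=\frac{1-d_i/w_i}{\kappa w_i}.$$

The two displayed bounds follow from $|d_i|\le10^{-3}w_i$ and $\kappa\beta\|r_b(d)\|^2\le1$.

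Use $w+d$ as Lagrange multipliers for (5.1). The point $a$ minimizes the Lagrangian, so the duality gap is

$$\frac1\kappa\sum_i\Big(1-\frac{d_i^2}{w_i^2}\Big)+\operatorname{tr}\big(M(w+d)A\big)-n-\ln\det\big(M(w+d)A\big).$$

The eigenvalues $\mu_j$ of $M(w)^{-1}M(d)$ satisfy $\kappa\sum_j\mu_j^2\le10^{-6}$. So the gap is at most $m/\kappa+\sum_j\psi(1-\mu_j^2)\le2m/\kappa$.

(iii) Either change increases $D$, and so decreases the norm $|\cdot|_{w,m}$. By (2.6), $|\nabla F(w)|_{w,m}\le0.004$. Multiplying $\kappa$ by $1+t$, with $t\le0.01$, turns the gradient into $(1+t)\nabla F(w)+t/w$, and (2.8) applies.

For $\kappa=1$, multiplying $\beta$ by $1+t$ adds the functional $x\mapsto t\beta\,r_b(w)^Tr_b(x)$. Its norm is at most $1.5t$, since by (i) and (2.2),

$$\beta|r_b(w)^Tr_b(u-w)|\le\tfrac32m+D(u,w).\qquad\square$$

The starting point comes from a contraction of the kind used for Lewis weights in [5].

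**Lemma 5.3.** *If $s_i(b)\ge\sigma$ for all $i$, where $0<\sigma\le1$, then a centered point for $F_{b,1,8R^2}$ can be found at the cost of $O(\ln(mR/\sigma))$ centerings.*

**Proof.** Write $s_i=s_i(b)$ and $\ell_i(w)=w_iG_{ii}(w)\in[0,1]$. For $\beta=0$ we have $w_i\nabla_iF(w)=w_is_i^2-1-\ell_i(w)$.

The Jacobian of $\ell$ with respect to $\ln w$ is $\operatorname{Diag}(\ell)-(w_iw_jG_{ij}^2)_{ij}$. Its absolute row sums are $2\ell_i(1-\ell_i)\le\frac12$. So the map $w_i\mapsto(1+\ell_i(w))/s_i^2$ contracts by a factor $\frac12$ in the maximum norm of $\ln w$. Ten iterations from $w_i=s_i^{-2}$ give $w_is_i^2\le2$ and $|w_i\nabla_iF(w)|\le0.01$.

Passing to $\beta=\sigma^2/(400m)$ changes $w_i\nabla_iF(w)$ by at most $4m\beta/\sigma^2=0.01$. By (2.8), $w$ is admissible for this $\beta$. Now center, and raise $\beta$ to $8R^2$ by Lemma 5.2(iii). □

## 6. Bounding the complexity of Problem I

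**Theorem 2.** *For a polytope (1.1) and $\gamma=1-\varepsilon\in(0,1)$, the center and matrix of a $\gamma$-maximal ellipsoid can be computed deterministically in*

$$m^{\max\{\omega,\,5/2\}}\;e^{O(\sqrt{\ln m})}\;\ln(2R/\varepsilon)$$

*operations.*

**Proof.** *Rounding.* As in [1], we first remove the dependence on $R$. Apply Lemma 5.3 with $b=0$, and let $a$ be given by Lemma 5.2(ii). Then $s_i(a)\ge1/(2w_i)$. For $x\in Q$, Lemma 5.2(i) gives

$$\sum_i\frac{s_i(x)}{s_i(a)}\le2\sum_iw_is_i(x)\le2\big(3m+R\|r_0(w)\|\big)\le8m .$$

Put $N=\sum_ic_ic_i^T/s_i(a)^2$. Then

$$(x-a)^TN(x-a)=\sum_i\Big(1-\frac{s_i(x)}{s_i(a)}\Big)^2\le(9m)^2\qquad(x\in Q),$$

while $E(a,N^{-1})\subseteq Q$. Affine maps preserve ratios of volumes. So after $O(\ln(mR))$ centerings and a Cholesky factorization of $N$, we may assume $R=9m$.

*The iteration.* Fix $\beta=8R^2$ and drop it from the notation. Set

$$b_0=0,\qquad\xi_k=2nR\,(7/8)^k,\qquad\kappa_k=m^{-p}/\xi_k,$$

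where $p$ is a large absolute constant. Iteration $k=0,1,\dots$ is a version of algorithm ElliP of [14] with warm starts.

*Step 1.* If $k=0$ or $\kappa_{k-1}<1$, find a centered point for $F_{b_k,1}$ by Lemma 5.3. Otherwise, center for $F_{b_k,\kappa_{k-1}}$, starting from the point saved in iteration $k-1$.

*Step 2.* Raise $\kappa$ to $\max\{1,16m/\xi_k\}$ by factors at most $1.01$, centering each time. If $\kappa_k\ge1$, pass through the value $\kappa_k$ and save the centered point found there.

*Step 3.* Compute $(A_k,a_k)$ by Lemma 5.2(ii), and set $b_{k+1}:=\frac12(a_k+b_k)$. If $\xi_{k+1}\le2\varepsilon$, return $E(b_{k+1},A_k)$.

We have $\phi(b_0)\le0\le f^*+\xi_0$. Suppose $\phi(b_k)\le f^*+\xi_k$. Then Lemmas 5.1 and 5.2 give $E(b_{k+1},A_k)\subseteq Q$ and

$$\phi(b_{k+1})\le f(A_k)\le f^*+\tfrac34\xi_k+\tfrac18\xi_k=f^*+\xi_{k+1}.$$

So a $\gamma$-maximal ellipsoid is returned after $O(\ln(m/\varepsilon))$ iterations, provided each saved point is admissible when it is used.

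*The saved point is admissible.* Let $\kappa=\kappa_k\ge1$, $b=b_k$, $b'=b_{k+1}$ and $h=b'-b$. Let $w$ be centered for $F_{b,\kappa}$. The exponents $O(1)$ in this part do not depend on $p$. By (5.2), $\|h\|^2\le2R^2\xi_k$, so

$$\sqrt\kappa\,\|h\|\le m^{O(1)-p/2}. \tag{6.1}$$

By John's theorem [11], $Q$ lies in the $n$-fold dilatation of its maximal ellipsoid about $a^*$. Since $0\in Q$, this gives $(1+1/n)a^*\in Q$, and hence $s_i(a^*)\ge1/(n+1)\ge1/m$. As $\xi_k\le m^{-p}$, Lemma 5.1 yields $s_i(b)\ge1/(2m)$. Therefore $\sum_iw_i\le12m^3$ by Lemma 5.2(i).

The pair $(A,a)$ obtained from $w$ in Lemma 5.2(ii) has $f(A)-f^*\le\xi_k+2m/\kappa\le3m/\kappa$. By that lemma and (5.2),

$$\sqrt\kappa\,\|\beta r_b(w)\|\le m^{O(1)}. \tag{6.2}$$

From $s_i(b)=s_i(b')+c_i^Th$ we get $r_b(x)=r_{b'}(x)+M(x)h$, and then

$$\langle\nabla F_{b,\kappa}(w)-\nabla F_{b',\kappa}(w),x\rangle=\kappa\big(2h+\beta M(w)h\big)^Tr_{b'}(x)+\kappa\big(h+\beta r_b(w)\big)^TM(x)h. \tag{6.3}$$

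Let $x$ have local norm at most $1$ for $F_{b',\kappa}$ at $w$. Then $\|r_{b'}(x)\|\le(\kappa\beta)^{-1/2}$. Also $|x_i|\le w_i$, so $\|M(x)\|\le\|M(w)\|\le12m^3$. By (6.1) and (6.2), the quantity (6.3) has absolute value at most $m^{O(1)-p/2}$, which is below $10^{-3}$ for large $p$.

The local norm of $x$ for $F_{b,\kappa}$ is at most $1+\sqrt{\kappa\beta}\,\|M(x)h\|\le2$. Thus $|\langle\nabla F_{b',\kappa}(w),x\rangle|\le0.003$, and $w$ is admissible for $F_{b',\kappa}$ by (2.6).

*The cost.* Lemma 5.3 is used only for $k=O(\ln m)$. For these $k$ we have $s_i(b_k)\ge2^{-k}\ge m^{-O(1)}$ and $16m/\xi_k\le m^{O(1)}$. In every other iteration $\kappa$ grows by a factor $O(m^{p+1})$. So each iteration takes $O(\ln m)$ centerings. Including the rounding, there are $O(\ln(mR)+\ln m\,\ln(m/\varepsilon))$ centerings in all, and Theorem 1 gives the result. □

Section 2 of [14] reduces three related problems to Problem I in linear time, with constant-factor changes in $m$ and $R$. It is also noted in [14] that the method of inscribed ellipsoids can be run with $\gamma=0.99$, $R=3n$ and $m=O(n\ln n)$. This gives the following.

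**Corollary.** *Assume $B_1\subseteq Q\subseteq B_R$. The bound (1.2) also holds for approximating, within the volume factor $\gamma$, the minimal ellipsoid containing the convex hull $Q$ of $m$ given points, and for the versions of both problems with the center fixed at the origin. With fast matrix multiplication, the ellipsoid required at a step of the method of inscribed ellipsoids can be found in $n^{5/2+o(1)}$ operations.* □

## 7. Concluding remarks and questions

(1) The exponent $5/2$ comes from $m^{1/2+o(1)}$ steps of quadratic cost. Linear programs can be solved in matrix multiplication time [2, 4, 23]. Is there a deterministic algorithm for Problem I with exponent $\omega$?

(2) The bound (1.2) takes no advantage of small $n$. When $m$ is a sufficiently high power of $n$, cutting-plane methods [22], whose cost is linear in $m$, remain faster. Can the recursion of Section 4 be combined with a screening of the inequalities to improve that range as well?

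(3) Our count assumes exact arithmetic. How many digits must be carried in the updates of Section 3?

## References

[1] K.M. Anstreicher, "Improved complexity for maximum volume inscribed ellipsoids," *SIAM Journal on Optimization* 13 (2002) 309–320.

[2] J. van den Brand, "A deterministic linear program solver in current matrix multiplication time," *Proceedings of SODA* (2020).

[3] M.B. Cohen, B. Cousins, Y.T. Lee and X. Yang, "A near-optimal algorithm for approximating the John ellipsoid," *Proceedings of COLT* (2019).

[4] M.B. Cohen, Y.T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *Journal of the ACM* 68 (2021).

[5] M.B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *Proceedings of STOC* (2015).

[6] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," *Journal of Symbolic Computation* 9 (1990) 251–280.

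[7] P. Dvurechensky and Yu. Nesterov, "Improved global performance guarantees of second-order methods in convex minimization," arXiv:2408.11022 (2024).

[8] C.E. Gutiérrez, *The Monge–Ampère Equation* (Birkhäuser, Boston, 2001).

[9] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang, "Solving SDP faster: a robust IPM framework and efficient implementation," *Proceedings of FOCS* (2022).

[10] S. Jiang, B. Natura and O. Weinstein, "A faster interior-point method for sum-of-squares optimization," arXiv:2202.08489 (2022).

[11] F. John, "Extremum problems with inequalities as subsidiary conditions," in: *Studies and Essays, Courant Anniversary Volume* (Interscience, New York, 1948) pp. 187–204.

[12] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[13] L.G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Mathematics of Operations Research* 21 (1996) 307–320.

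[14] L.G. Khachiyan and M.J. Todd, "On the complexity of approximating the maximal inscribed ellipsoid for a polytope," *Mathematical Programming* 61 (1993) 137–159.

[15] A. Laddha, Y.T. Lee and S. Vempala, "Strong self-concordance and sampling," *Proceedings of STOC* (2020).

[16] X. Li, J. Yu, J. Jiang, J. Gao and A. Han, "Beyond averaging in John ellipsoid approximation: high-accuracy algorithms in the leverage-score model," arXiv:2606.20082 (2026).

[17] A. Nemirovski, "On self-concordant convex–concave functions," *Optimization Methods and Software* 11/12 (1999) 303–384.

[18] Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

[19] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math (2026).

[20] K. Sun, "The polarity process for the maximum-volume inscribed ellipsoid problem," arXiv:2609.10888 (2026).

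[21] S.P. Tarasov, L.G. Khachiyan and I.I. Erlikh, "The method of inscribed ellipsoids," *Soviet Mathematics Doklady* 37 (1988) 226–230.

[22] P.M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Mathematical Programming* 73 (1996) 291–341.

[23] "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).
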